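\documentclass[aip,amsmath,amssymb,preprint]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{When Is the Quantum Pontryagin Principle Sufficient? A Lie Algebra Criterion for Robust Feedback and a Counterexample under H\"ormander's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask when a feedback strategy that satisfies the quantum Pontryagin principle is globally optimal. The plant is a finite-dimensional open system with bounded Hamiltonian controls, monitored diffusively through constant coupling operators. The cost is linear in the state, possibly after a final decision. No convexity or nondegeneracy is assumed. A strategy is called robust if its response to an error in the photocurrent is H\"older continuous, in conditional mean square, with exponent above $1/2$. We prove that every robust extremal is optimal when the control generators lie, modulo scalars, in the real Lie algebra generated by the couplings. In dimension at least three, monitoring two generic observables is enough. For self-adjoint couplings and constant control Hamiltonians the condition is also necessary, once ancillas and arbitrary unobserved dynamics and costs are allowed. Robustness cannot be dropped. We construct a three-qubit problem, with a time-dependent control axis and a final choice among three observables, in which the condition holds through double commutators and yet an extremal adapted to the record is not optimal.
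\end{abstract}

\maketitle

\section{Introduction}

Optimal feedback for a continuously observed quantum system is a stochastic control problem for the Belavkin filter \cite{WM}. Dynamic programming leads to a degenerate Hamilton--Jacobi--Bellman (HJB) equation on the density operators \cite{GBS,Chalal}. The verification theorems of this theory start from a solution of that equation \cite{JS,Sritharan}. Mulero-Mart\'{\i}nez and Molina-Vilaplana \cite{MM} replaced the equation by a forward-backward system along trajectories, a quantum Pontryagin Maximum Principle (PMP). Their derivation assumes a smooth value function, and one of their stated motivations is to help verify that a control is optimal. Related necessary conditions exist for classical filters \cite{Bensoussan,CF} and for most likely quantum paths \cite{KJ}.

Verification requires the converse of the principle. The usual converse rests on convexity \cite{YZ}, which bilinear dynamics lack. Without measurement, extremals need not be optimal, as is familiar from the study of control landscapes \cite{RHR,PT}. Noise can change this. Forward-backward systems with uniformly nondegenerate noise and Lipschitz data have unique solutions \cite{MPY,Delarue}, and special measurement schemes make the filter nondegenerate on pure states \cite{Kolokoltsov}. Such schemes need a number of channels that grows with the dimension, whereas experiments monitor only a few observables \cite{HG}. The natural question is whether commutators of the measurement operators can take the place of the missing channels.

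We show that they can for robust strategies, a class that contains all Lipschitz state feedback laws, and that they cannot for general strategies. The setting is finite dimensional, with bounded controls. Condition (L) below says that the control generators belong, modulo scalars, to the real Lie algebra generated by the couplings.
\begin{enumerate}
\item Under (L), a robust strategy is optimal if and only if it satisfies the PMP (Theorem~\ref{th1}). The number of controls, the length of the commutators and the unobserved dynamics are arbitrary.
\item If the couplings are self-adjoint, the control Hamiltonians are constant and (L) fails, then the zero control is a non-optimal extremal of some problem for the system with an ancilla (Theorem~\ref{th2}).
\item There is a three-qubit problem with a final decision that satisfies (L) and has a non-optimal extremal (Theorem~\ref{th3}). Its noise obeys H\"ormander's condition on an invariant manifold, and is almost surely nondegenerate on that manifold along the whole trajectory.
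\end{enumerate}
We know of no earlier sufficiency theorem for quantum feedback under a bracket condition, and of no earlier example of the third kind.

Several ingredients are classical. The first proof adapts the idea of a field of extremals. It uses the spanning property behind the orbit theorem \cite{Sussmann} and the familiar device of running a path forward and then backward. The example uses the variational formula for Burgers' equation \cite{Lax}. The contrast between regular and irregular solutions resembles the one in Onsager's problem for the Euler equations \cite{CET,DS}, although no result from that theory is needed.

Section~\ref{s2} formulates the problem. Sections~\ref{s3} and \ref{s4} prove the two halves of the criterion, and Section~\ref{s5} constructs the example. Section~\ref{s6} records the limits of the results. The Appendix collects the parabolic theory used in the example.

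\section{Quantum Optimal Control Problem}\label{s2}

Let $\mathbb V$ be the Hermitian $N\times N$ matrices, with $\ip{A}{B}=\Tr AB$, and let $\mathcal S\subset\mathbb V$ be the density matrices. We make two standing assumptions.

\textbf{(A1)} The couplings $L_1,\dots,L_d$ are constant matrices. The control Hamiltonians $H_1(t),\dots,H_m(t)\in\mathbb V$ are continuous on $[0,T]$. A continuous family $\mathcal K_t$ of Lindblad generators contains the free Hamiltonian and all unobserved dissipation, including detector losses.

\textbf{(A2)} The sets $U\subset\R^m$ and $\mathcal M\subset\mathbb V$ are compact and nonempty. The running cost $C(t,u)\in\mathbb V$ is continuous, and uniformly Lipschitz in $u$.

Put $G_k\rho=L_k\rho+\rho L_k^\dagger$, $F_j(t)\rho=-i[H_j(t),\rho]$ and
\[
\mathcal A(t,u)\rho=\mathcal K_t\rho+\sum_ju_jF_j(t)\rho+\sum_k\Big(L_k\rho L_k^\dagger-\tfrac12\{L_k^\dagger L_k,\rho\}\Big).
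\]
The record $Y$ is the coordinate process on $d$-dimensional Wiener space, with Wiener measure $\mathbb P$ and completed filtration $(\F_t)$. A \emph{strategy} $\pi=(u,M)$ consists of a progressive $U$-valued control $u$ and an $\F_T$-measurable final decision $M\in\mathcal M$. When $\mathcal M$ is a single matrix, the cost below has the form used in Ref.~\onlinecite{MM}.

The linear filter is
\begin{equation}\label{lin}
d\varrho_t=\mathcal A(t,u_t)\varrho_t\,dt+\sum_kG_k\varrho_t\,dY^k_t,\qquad \varrho_0=\rho_0\in\mathcal S .
\end{equation}
We recall its standard properties \cite{BG}. Its propagator $\Phi_{t,s}$ is invertible and preserves positivity. The variables $\sup_{s\ge t}\|\Phi_{t,s}^{\pm1}\|$ have conditional moments of all orders given $\F_t$, bounded independently of $u$. The physical law of the record is $d\mathbb Q=\Tr\varrho_T\,d\mathbb P$, which is equivalent to $\mathbb P$. Let $\rho_t=\varrho_t/\Tr\varrho_t$. Then $dW^k=dY^k-\Tr(G_k\rho_t)dt$ defines a $\mathbb Q$-Wiener process, and
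\begin{equation}\label{bel}
d\rho_t=\mathcal A(t,u_t)\rho_t\,dt+\sum_k\big(G_k\rho_t-\Tr(G_k\rho_t)\rho_t\big)dW^k_t .
\end{equation}

\textbf{Problem QOC}: Minimize $J(\pi)=\E^{\mathbb Q}\big[\int_0^T\ip{\rho_t}{C(t,u_t)}dt+\ip{\rho_T}{M}\big]$ over all strategies.

The \emph{costate} of $\pi$ is the bounded continuous process
\begin{equation}\label{cos}
P_t=\E\Big[\int_t^T\Phi_{t,s}^*C(s,u_s)\,ds+\Phi_{t,T}^*M\ \Big|\ \F_t\Big],
\end{equation}
where $\E$ refers to $\mathbb P$. It solves the adjoint equation
\[
dP_t=-\Big(C+\mathcal A^*P_t+\sum_kG_k^*q^k_t\Big)dt+\sum_kq^k_t\,dY^k_t,\qquad P_T=M .
\]
The number $J_t=\ip{P_t}{\rho_t}$ is the conditional cost-to-go under $\mathbb Q$. The part of the Pontryagin Hamiltonian that matters for the choice of control is
\[
\mathcal H(t,v,\rho,P)=\ip{\rho}{C(t,v)}+\ip{P}{\mathcal A(t,v)\rho}.
\]

\begin{definition}
A strategy is a $\delta$-extremal if, almost surely and for almost every $t$,
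\[
\mathcal H(t,u_t,\rho_t,P_t)\le\min_{v\in U}\mathcal H(t,v,\rho_t,P_t)+\delta,\qquad
\ip{\rho_T}{M}\le\min_{M'\in\mathcal M}\ip{\rho_T}{M'}+\delta .
\]
It is an extremal, or satisfies the PMP, if this holds with $\delta=0$.
\end{definition}

For a deterministic $h\in L^2(0,T;\R^d)$ and a functional $\Psi$ of the record, write $\Psi^h=\Psi(Y+\int_0^\cdot h)$. This is well defined by the Cameron--Martin theorem. Thus $\pi^h$ is the action of the controller when the error $h$ is added to the photocurrent. Set
\[
\Delta(\pi,\pi')=\int_0^T|u_t-u_t'|\,dt+|M-M'| .
\]

\begin{definition}
Let $\frac12<\alpha\le1$. A strategy is $(K,\alpha)$-robust if
\begin{equation}\label{rob}
\E\big[\Delta(\pi^h,\pi^{h'})^2\,\big|\,\F_t\big]\le K\|h-h'\|_{L^1}^{2\alpha}
\end{equation}
for every $t$ and all $h,h'$ that vanish on $[0,t]$ and have $L^1$ norm at most one. It is robust if this holds for some $K$ and $\alpha$.
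\end{definition}

Consider a controller with memory $d\xi=a(t,\xi)dt+\sum_kc_k(t,\xi)dY^k$, where the coefficients are uniformly Lipschitz in $\xi$ and the $c_k$ are bounded. If $u_t$ and $M$ are uniformly Lipschitz functions of $\xi_t$ and $\xi_T$, Gronwall's lemma gives (\ref{rob}) with $\alpha=1$. Lipschitz state feedback is the case $\xi=\rho$. A robust strategy need not be a function of the state.

Finally, let $\g$ be the real Lie algebra of matrices generated by $L_1,\dots,L_d$. The condition of interest is
\[
\textbf{(L)}\qquad -iH_j(t)\in\g+\C I\quad\text{for all $j$ and $t$}.
\]
It does not depend on the measurement strengths, as long as they are nonzero.

For $N\ge3$, two generic observables satisfy (L) for all control Hamiltonians. Indeed, let $L_1=\operatorname{diag}(\lambda_i)$ have pairwise distinct differences $\lambda_i-\lambda_j$, $i\ne j$. Let $L_2=(l_{ij})$ be Hermitian, with $l_{ik}l_{kj}l_{ji}\notin\R$ for distinct $i,j,k$. Real polynomials in $\operatorname{ad}L_1$, applied to $L_2$, give each $l_{ij}E_{ij}$, where $E_{ij}$ is a matrix unit. Their commutators give $l_{ik}l_{kj}E_{ij}$. Hence $\g$ contains every $\C E_{ij}$ with $i\neq j$, and therefore $\mathfrak{sl}(N,\C)$.

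\section{Sufficiency of the Quantum Pontryagin Principle}\label{s3}

\begin{theorem}\label{th1}
Assume (A1), (A2) and (L), and fix $\rho_0$. For all $K$, $\alpha\in(\frac12,1]$ and $\epsilon>0$ there is $\delta>0$ such that every $(K,\alpha)$-robust $\delta$-extremal satisfies $J(\pi)\le\inf J+\epsilon$. The infimum is over all strategies, robust or not. In particular, a robust strategy is optimal if and only if it satisfies the PMP.
\end{theorem}

In this section $\kappa$ denotes constants that do not depend on the strategy, except through $K$ and $\alpha$.

\subsection{Comparison of Two Continuations}

Let $\pi,\pi'$ be strategies, let $X\in\mathbb V$ be $\F_r$-measurable, and put $X_s=\Phi_{r,s}X$ and $X'_s=\Phi'_{r,s}X$. Variation of constants gives
\begin{equation}\label{voc}
X'_s-X_s=\int_r^s\Phi_{a,s}\big[\mathcal A(a,u'_a)-\mathcal A(a,u_a)\big]X'_a\,da .
\end{equation}
Insert this in (\ref{cos}), exchange the integrals and condition on $\F_a$. The result is
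\begin{equation}\label{diff}
\ip{P'_r-P_r}{X}=\E\Big[\int_r^T\!\big(\mathcal H(s,u'_s,X'_s,P_s)-\mathcal H(s,u_s,X'_s,P_s)\big)ds+\ip{M'-M}{X'_T}\,\Big|\,\F_r\Big].
\end{equation}
Needle variations of $u$ and changes of $M$ in (\ref{diff}) give the usual necessary condition: every optimal strategy is an extremal.

By (\ref{voc}), $\sup_s|X'_s-X_s|\le\Xi\,\Delta(\pi,\pi')|X|$, where $\Xi$ denotes a variable with bounded conditional moments of all orders. Formula (\ref{diff}) gives
\begin{equation}\label{e1}
|P_r-P'_r|\le\E[\Xi\,\Delta(\pi,\pi')\mid\F_r].
\end{equation}
Suppose now that $X\ge0$ is nonzero and that, after time $r$, $\pi$ satisfies the inequalities of Definition 1 along $X_s/\Tr X_s$. Replacing $X'_s$ by $X_s$ in (\ref{diff}) makes the right side at least $-\kappa\delta|X|$, and the error is quadratic in $\Delta$. Hence
\begin{equation}\label{e2}
\ip{P_r-P'_r}{X}\le|X|\Big(\kappa\delta+\E[\Xi\,\Delta(\pi,\pi')^2\mid\F_r]\Big).
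\end{equation}

\subsection{Fast Excursions of the Record}

Functions on the trace-one matrices are extended by $\varphi(X)=\Tr X\,\varphi(X/\Tr X)$.

\begin{lemma}\label{contact}
Assume (L). Let $\varphi(t,\rho)$ be of class $C^1$ for $t_0\le t\le t_1$, and let $\epsilon>0$. There is $\delta>0$ with the following property. Let $\pi$ be a $(K,\alpha)$-robust $\delta$-extremal, and let $c$ be a constant such that
\[
R_t:=c+\varphi(t,\rho_t)-J_t\ge0\qquad\text{a.s., for all }t\in[t_0,t_1].
\]
Then for each $t\in[t_0,t_1)$, almost surely on $\{R_t\le\delta\}$,
\[
\max_j\big|\ip{P_t-\nabla\varphi(t,\rho_t)}{F_j(t)\rho_t}\big|\le\epsilon .
\]
\end{lemma}

\begin{proof}
We take $\delta\le1$. We may assume that $|c|\le\kappa$, since otherwise $\{R_t\le\delta\}$ is empty.

\emph{Choice of a word.} Consider the matrices $\gamma^{-1}L_k\gamma$, where $\gamma$ runs over finite products of factors $e^{sL_l}$. Their real span lies in $\g$, contains the $L_k$ and is invariant under every $\operatorname{ad}L_l$. It therefore equals $\g$. Select a basis of this form. Form a product whose partial products pass through each of the corresponding $\gamma$, and insert there the factor $e^{0\cdot L_k}$. This gives a map
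\[
\gamma(\sigma)=e^{\sigma_\nu L_{k_\nu}}\cdots e^{\sigma_1L_{k_1}}
\]
such that the matrices $\gamma^{-1}\partial_i\gamma$ span $\g$ at some $\sigma$. By analyticity they span $\g$ at points arbitrarily close to $0$.

For $\theta=(\sigma,\sigma')$ in the unit $\ell^1$ ball of $\R^{2\nu}$, set
\[
\Gamma(\theta)=\gamma(\sigma')^{-1}\gamma(\sigma),\qquad X(\theta)=\Gamma(\theta)\rho_t\Gamma(\theta)^\dagger .
\]

\emph{Neighbouring records.} Let $r=t+\eta\le t_1$, and divide $[t,r]$ into $2\nu$ equal parts. Let $h_\theta$ be constant on each part and zero elsewhere, with successive integrals
\[
\sigma_1\mathbf e_{k_1},\ \dots,\ \sigma_\nu\mathbf e_{k_\nu},\ -\sigma'_\nu\mathbf e_{k_\nu},\ \dots,\ -\sigma'_1\mathbf e_{k_1}.
\]
Then $\|h_\theta-h_{\theta'}\|_{L^1}=|\theta-\theta'|_1$. Shifting the record by $h_\theta$ replaces $u$ by $u^{h_\theta}$ in (\ref{lin}) and adds the drift $\sum_kh^k_\theta G_k\varrho$. Since $e^{sG_k}\rho=e^{sL_k}\rho e^{sL_k^\dagger}$, Gronwall's lemma shows that $X^\eta(\theta)=\varrho_r^{h_\theta}/\Tr\varrho_t$ has bounded conditional moments and
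\[
\E\big[|X^\eta(\theta)-X(\theta)|^2\mid\F_t\big]\le\kappa\eta .
\]
The shift leaves the increments of $Y$ after time $r$ unchanged, and it preserves null sets. Thus $P_r^{h_\theta}$ is the costate of $\pi^{h_\theta}$ at time $r$. Moreover, after time $r$ this strategy satisfies the inequalities of Definition 1 along the trajectory issued from $X^\eta(\theta)$.

Put $\bar P^\eta(\theta)=\E[P_r^{h_\theta}\mid\F_t]$ and fix $\beta\in(1,2\alpha)$. We condition (\ref{e1}), (\ref{e2}) and the shifted inequality $R_r\ge0$ on $\F_t$. Using (\ref{rob}), H\"older's inequality and the boundedness of $\Delta$, we obtain
\begin{align}
|\bar P^\eta(\theta)-\bar P^\eta(\theta')|&\le\kappa|\theta-\theta'|^\alpha,\label{f1}\\
\ip{\bar P^\eta(\theta)-\bar P^\eta(\theta')}{X(\theta)}&\le\kappa\big(|\theta-\theta'|^\beta+\delta+\sqrt\eta\big),\label{f2}\\
\ip{\bar P^\eta(\theta)}{X(\theta)}&\le c\Tr X(\theta)+\varphi(t,X(\theta))+\kappa\sqrt\eta.\label{f3}
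\end{align}
Also $|\bar P^\eta(0)-P_t|\le\kappa\sqrt\eta$, by (\ref{cos}). Almost surely these inequalities hold for all rational $\theta,\theta',\eta$. By the Arzel\`a--Ascoli theorem, for almost every record there is a function $\bar P$ with $\bar P(0)=P_t$ that satisfies (\ref{f1})--(\ref{f3}) with $\eta=0$.

\emph{Conclusion.} Suppose that the lemma fails along a sequence $\delta\to0$. A second passage to the limit gives a time $t$, a state $\rho$, a constant $c$ and a function $\bar P$ satisfying (\ref{f1})--(\ref{f3}) with $\delta=\eta=0$ and $X(\theta)=\Gamma(\theta)\rho\Gamma(\theta)^\dagger$. Define
\[
Z(\theta)=cI+\nabla\varphi(t,X(\theta))-\bar P(\theta),\qquad f(\theta)=\ip{Z(\theta)}{X(\theta)} .
\]
By homogeneity, $f$ is the difference of the two sides of (\ref{f3}). So $f\ge0$ and $f(0)=0$, while $\ip{Z(0)}{F_j(t)\rho}\ne0$ for some $j$.

Apply (\ref{f2}) in both orders and use (\ref{f1}). Its left side is then $O(|\theta-\theta'|^\beta)$, and $\beta>1$. Hence $f$ is continuously differentiable, with
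\[
df=\ip{Z}{dX}.
\]
On the diagonal $\sigma=\sigma'$ we have $X=\rho$, so $f$ is constant there. Every interior point of the diagonal is therefore a minimum of $f$. Differentiating in $\sigma_i$ at such a point gives
\[
\ip{Z(\sigma,\sigma)}{A\rho+\rho A^\dagger}=0\qquad\text{for }A=\gamma^{-1}\partial_i\gamma .
\]
Let $\sigma\to0$ through points where these matrices span $\g$. Then $\ip{Z(0)}{A\rho+\rho A^\dagger}=0$ for every $A\in\g$. This also holds for $A\in\C I$, because $f(0)=0$. By (L) we may take $A=-iH_j(t)$, which is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

Fix $v\in U$, times $t_0<t_1$, a smooth function $f$ and $\epsilon>0$. Let $\mathcal T^v_{t,t_1}f(\rho)$ be the expected cost of the constant control $v$ on $[t,t_1]$, started from $\rho$, with terminal cost $f$. Cut off the coefficients of (\ref{bel}) smoothly outside a neighbourhood of $\mathcal S$. Then this function is of class $C^{1,2}$ and solves the backward Kolmogorov equation, a fact that needs no ellipticity \cite{Krylov}.

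Set $\varphi(t,\rho)=\mathcal T^v_{t,t_1}f(\rho)+\epsilon(t_1-t)$. Given a $(K,\alpha)$-robust $\delta$-extremal, let $c$ be the smallest constant for which the process $R$ of Lemma~\ref{contact} is nonnegative. By It\^o's formula its drift under $\mathbb Q$ is
\[
-\epsilon+\mathcal H(t,u_t,\rho_t,P_t)-\mathcal H(t,v,\rho_t,P_t)-\sum_j(u_{t,j}-v_j)\ip{P_t-\nabla\varphi}{F_j\rho_t}.
\]
This drift is bounded. For small $\delta$, Lemma~\ref{contact} makes it nonpositive on $\{R_t\le\delta\}$. It is therefore at most $\kappa R_t/\delta$, and
\[
\E^{\mathbb Q}[R_{t_1}\mid\F_t]\le e^{\kappa T/\delta}R_t .
\]
By the choice of $c$, the right side takes arbitrarily small values with positive probability, for suitable $t$. Thus the essential infimum of $R_{t_1}$ is zero, which means that $c=\esssup\,[J_{t_1}-f(\rho_{t_1})]$. Now $R_{t_0}\ge0$ gives
\begin{equation}\label{step}
\esssup\big[J_{t_0}-\mathcal T^v_{t_0,t_1}f(\rho_{t_0})\big]\le\esssup\big[J_{t_1}-f(\rho_{t_1})\big]+\epsilon T .
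\end{equation}
By uniform approximation, (\ref{step}) holds for any continuous $f$ and any $\epsilon>0$, once $\delta$ is small enough. The threshold does not depend on the strategy.

Simple adapted controls are dense in measure, and $J$ is continuous for this convergence. So we can choose a partition $0=s_0<\dots<s_l=T$ and a finite set $U_0\subset U$ such that some strategy whose control is $U_0$-valued and constant on each interval has cost at most $\inf J+\epsilon/2$. Define
\[
f_l(\rho)=\min_{M\in\mathcal M}\ip{\rho}{M},\qquad f_i=\min_{v\in U_0}\mathcal T^v_{s_i,s_{i+1}}f_{i+1}.
\]
Discrete dynamic programming gives $f_0(\rho_0)\le\inf J+\epsilon/2$. A $\delta$-extremal has $J_T\le f_l(\rho_T)+\delta$. Finitely many applications of (\ref{step}) now give $J(\pi)=J_0\le f_0(\rho_0)+\epsilon/2$ for small $\delta$. \qed

\section{Necessity of the Lie Algebra Condition}\label{s4}

Condition (L) is unchanged when an ancilla is added on which the $L_k$ and $H_j$ act trivially. The next result is therefore a converse of Theorem~\ref{th1}. It applies, for example, to any single monitored observable and any nonscalar control Hamiltonian.

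\begin{theorem}\label{th2}
Let the $L_k$ be self-adjoint, let the $H_j$ be constant, and let $0$ be an interior point of $U$. Suppose that (L) fails. Then there are a finite-dimensional ancilla, a generator $\mathcal K$, an initial state and a running cost, with $T=2$ and $\mathcal M=\{0\}$, for which the robust strategy $u\equiv0$ satisfies the PMP and is not optimal.
\end{theorem}

\begin{proof}
We first check that the connected matrix group $\mathbb G$ with Lie algebra $\g+\C I$ is closed in $GL(N,\C)$. This algebra is stable under adjoints, so it is the direct sum of its centre and a semisimple ideal, both stable under adjoints. The centre is spanned by $\C I$ and the central components of the $L_k$, which are Hermitian. A connected semisimple matrix group has finite centre, so the unitary factor in its Cartan decomposition is compact \cite{Knapp}. It follows that $\mathbb G=\mathbb K\exp\mathfrak p$, where $\mathbb K$ is a compact group of unitaries and $\mathfrak p$ is a linear space of Hermitian matrices. This set is closed, by continuity of the polar decomposition.

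Say $-iH_1\notin\g+\C I$. Choose a small $v\ne0$ with $v\mathbf e_1\in U$ and $e^{-ivH_1}\notin\mathbb G$. Let $\Omega\in\C^N\otimes\C^N$ be a maximally entangled unit vector, and put $\chi=(e^{-ivH_1}\otimes I)\Omega$. Since $\mathbb G$ is closed and contains the nonzero scalars, there is $a<1$ such that
\begin{equation}\label{sep}
|\chi^\dagger(\Gamma\otimes I)\Omega|^2\le a\,\|(\Gamma\otimes I)\Omega\|^2\qquad(\Gamma\in\mathbb G).
\end{equation}

Add a flag qubit and start from $\Omega\otimes|0\rangle$. For large $c$, let $\mathcal K$ be the dissipator with the single jump operator $(2c-2\sum_kL_k^2)^{1/2}\otimes I\otimes|1\rangle\langle0|$. The block of $\varrho_t$ with flag $0$ is then the unnormalized pure state $(\Gamma_t\otimes I)\Omega$, where, in Stratonovich form,
\[
d\Gamma_t=-\Big(c+i\sum_ju_{t,j}H_j\Big)\Gamma_t\,dt+\sum_kL_k\Gamma_t\circ dY^k_t,\qquad\Gamma_0=I.
\]
Take $B=(aI-\chi\chi^\dagger)\otimes|0\rangle\langle0|$ and $C(t,u)=|u|^2\big(I+\lambda(t-1)_+B\big)$, with $\lambda>0$.

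For $u\equiv0$ we have $\Gamma_t\in\mathbb G$, so $\ip{\rho_t}{B}\ge0$ by (\ref{sep}). The costate vanishes. Hence $u\equiv0$ is an extremal, with cost zero.

Now apply the control $v\mathbf e_1$ until the first time $\tau\ge1$ at which $\ip{\varrho_\tau}{B}\ge0$, and zero afterwards. By the support theorem \cite{SV}, $e^{-c}e^{-ivH_1}$ lies in the support of the law of $\Gamma_1$. Thus $\tau>1$ with positive probability. The cost is at most
\[
2v^2+\lambda v^2\,\E\int_1^{\tau\wedge2}(t-1)\ip{\varrho_t}{B}\,dt,
\]
which is negative for large $\lambda$.
\end{proof}

\section{Example: A Non-Optimal Extremal for Three Qubits}\label{s5}

Label three qubits $0,1,2$. Let $\sigma_+=|1\rangle\langle0|$ and $\sigma_-=\sigma_+^\dagger$ act on qubit $0$, and put $B_k=\sigma_z^{(k)}/2$ for $k=1,2$. We use the channels
\[
L_1=\sigma_+-iB_1,\quad L_2=i\sigma_+-iB_2,\quad L_3=\sigma_-,\quad L_4=i\sigma_-,\quad L_5=0 .
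\]
The fifth detector sees only vacuum noise and serves as a coin. Put
\[
H_0=\tfrac12\sum_{k=1,2}(L_k+L_k^\dagger)B_k,\qquad M_k=\sigma_y^{(k)}-\tfrac12(L_k+L_k^\dagger)\quad(k=1,2).
\]
There is one control $u\in[-1,1]$, and the remaining data are
\[
\mathcal K=-i[H_0,\cdot\,],\quad H_1(t)=b_1(t)B_1+b_2(t)B_2,\quad C=\tfrac12u^2I,\quad\mathcal M=\operatorname{conv}\{0,M_1,M_2\}.
\]
Condition (L) holds because $-iB_k=L_k-\frac12[[L_1,L_3],L_k]$ for $k=1,2$.

\begin{theorem}\label{th3}
There are a horizon $T$, a continuous function $b:[0,T]\to\R^2$ and a pure product initial state for which this problem has a strategy that satisfies the PMP and is not optimal.
\end{theorem}

The idea is as follows. Suppose that, on a small set of states, the PMP can be continued with more than one costate. A suitable sequence of control axes enlarges this set when time is run backward. Repeating the sequence at all scales produces such a set at the initial time from sets that shrink to a point as $t\to T$.

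\subsection{Reduced Dynamics}

For a pure state, (\ref{lin}) is equivalent to
\[
d\psi=-(1+iuH_1)\psi\,dt+\sum_kL_k\psi\circ dY^k .
\]
This equation preserves the product states proportional to $(|0\rangle+y|1\rangle)\otimes e^{-i\phi_1B_1}|+\rangle\otimes e^{-i\phi_2B_2}|+\rangle$, with $y\in S^2=\C\cup\{\infty\}$. Identify $\R^2$ with $\C$, and put $Y'=Y^1+iY^2$ and $Y''=Y^3+iY^4$. Then
\[
d\phi=b\,u\,dt+dY',\qquad dy=dY'-y^2\,dY''.
\]
Neither $y$ nor $\|\psi\|$ depends on the control. So $\mathbb Q$ does not depend on it either, and \emph{all expectations in this section refer to $\mathbb Q$}. Under $\mathbb Q$, the drift of $Y$ is a smooth function of $y$.

Let $\xi:S^2\to\C$ be smooth, with $\xi(y)=y$ for $|y|\le1$. The coordinate $x=\phi-\xi(y)$ obeys
\begin{equation}\label{red}
dx=b(t)u\,dt+d\mathcal N,\qquad d\mathcal N=y^2\,dY''\ \text{ while }|y|<1,
\end{equation}
where $\mathcal N$ does not depend on $u$ or $x$. Let $\mathcal L$ be the generator of $z=(x,y)$ for $u=0$. Its coefficients do not depend on $x$. It satisfies H\"ormander's condition on $\R^2\times S^2$, and it is elliptic on
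\[
\mathcal O=\R^2\times(S^2\setminus\{0\}).
\]
The process $y$ is a smooth elliptic diffusion on a surface. Started from $y\ne0$, it therefore never hits $0$.

The terminal cost is $g(z)=\min(0,m_1,m_2)$, where $m_k=\ip{\rho}{M_k}$. For $|y|\le1$ and $y=y_1+iy_2$,
\begin{equation}\label{mk}
m_k=\sin(x_k+y_k)-\frac{y_k}{1+|y|^2}=x_k+O(|x|^3+|y|^3).
\end{equation}
The $B_k$ commute with $H_0$ and with all the $L_l$. Hence
\[
\ip{P_t}{F_1(t)\rho_t}=b(t)\cdot\E\big[\nabla_x\ip{\rho_T}{M}\,\big|\,\F_t\big],
\]
where $M$ is held fixed in the gradient. The gradients that arise from minimizing choices of $M$ form the superdifferential $\partial_xg$. It is therefore enough to find an adapted solution of (\ref{red}) and
\begin{equation}\label{fb}
u_t=-b(t)\cdot p_t,\qquad p_t=\E[p_T\mid\F_t],\qquad p_T\in\partial_xg(z_T)
\end{equation}
that is not optimal. We shall have $|b|\le1$ and $|p|\le1$, so the constraint on $u$ is respected.

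Let $V(t,z)$ be the value function and put $p^0=\nabla_xV$. Our $b$ will be smooth for $t<T$. By the Appendix, $V-\frac12|x|^2$ is concave in $x$, $|p^0|\le1$, and for $t<T$ the field $p^0$ is a smooth solution on $\mathcal O$ of
\begin{equation}\label{burg}
\partial_tp+\mathcal Lp-(b\cdot p)(b\cdot\nabla_x)p=0 .
\end{equation}

\subsection{Steps and Stages}

A \emph{step} $(e,\tau)$ at scale $h$ is an interval $[t,t']$ on which $b=\gamma(\cdot)e$. Here $e\in\R^2$, the function $\gamma$ is smooth and compactly supported in $(t,t')$, and $\int\gamma^2=h\tau$. We call $\tau$ the \emph{weight} of the step. An \emph{idle step} has $b=0$.

Let $Q:\mathcal O\to\R^2$ be Borel, with $|Q|\le1$. A \emph{solution with datum $Q$} on a step is a smooth solution of (\ref{burg}) on $[t,t')\times\mathcal O$, bounded by one, such that $p(s,z)=\E[Q(z_{t'})\mid z_s=z]$ on the final interval where $b=0$. Such a solution exists, by the Appendix. The feedback $u=-b\cdot p$ is bounded and locally Lipschitz on $\mathcal O$. It gives a strong solution of (\ref{red}), along which $p(s,z_s)$ is a martingale.

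\begin{lemma}\label{var}
Let $[t,t']$ be a union of steps with the same $e$ and $h$ and total weight $\tau$. Let $p$ be obtained by solving backward through these steps from the datum $Q$. Start the feedback $u=-b\cdot p$ from a point of $\mathcal O$ at time $t$. Put $\sigma=h^{-1}\int_t^{t'}\gamma u$ and $\hat x_s=x_t+\mathcal N_s-\mathcal N_t$. Then, for every $\sigma_0\in\R$,
\[
\E\Big[\frac{\sigma^2-\sigma_0^2}{2\tau}+\int_{\sigma_0}^{\sigma}e\cdot Q(\hat x_{t'}+h\zeta e,y_{t'})\,d\zeta\Big]\le0 .
\]
\end{lemma}

\begin{proof}
The function $w=e\cdot p$ satisfies $\partial_sw+\mathcal Lw=\gamma^2\,e\cdot\nabla_x(w^2/2)$. Let $v=\sigma_0\gamma/\tau$, and let $I_s$ be the integral of $w(s,\hat x_s+\zeta e,y_s)$ in $\zeta$ from $\int_t^s\gamma v$ to $\int_t^s\gamma u$. Write $w_0$ and $w_1$ for the values of the integrand at these two endpoints, so that $u=-\gamma w_1$. The bounded process $I$ starts at zero and has drift
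\[
\tfrac12\gamma^2(w_1^2-w_0^2)+\gamma uw_1-\gamma vw_0\le\tfrac12(v^2-u^2).
\]
Take expectations at a time in the final interval where $b=0$, and express $p$ there through $Q$. It remains to use $\int u^2\ge h\sigma^2/\tau$ and $\int v^2=h\sigma_0^2/\tau$.
\end{proof}

A \emph{program} is a finite list of pairs $(e,\tau)$, listed \emph{backward} in time. Set
\[
\epsilon_n=16^{-n},\qquad h_n=32^{-n},\qquad T_n=T-\epsilon_n .
\]
\emph{Stage $n$} is the interval $[T_n,T_{n+1}]$. Its initial part, of length $20^{-n}$, is divided into equal intervals that carry the steps of the program at scale $h_{n+1}$, with rescaled copies of a fixed bump $\gamma$. The rest of the stage is one idle step. Every stage uses the same program. On stage $n$ we have $|b|^2=O((20/32)^n)$, so $b$ is continuous with $b(T)=0$. Only large $n$ will be used. Put
\[
j(t)=\tfrac12\int_t^T(b_1^2,b_2^2)\,ds .
\]

Let $a_0=(0,0)$, $a_1=(1,0)$, $a_2=(0,1)$ and $a_*=(\frac13,\frac13)$, and let $\mathcal B=[100,108]\times[\frac14,\frac54]$. Define
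\begin{equation}\label{Qn}
Q_n(x,y)=\begin{cases}a_*&\text{if }x\in j(T_n)+h_n\mathcal B\text{ and }|y|\le\sqrt{\epsilon_n},\\ p^0(T_n,x,y)&\text{otherwise.}\end{cases}
\end{equation}
Within stage $n$ we define \emph{admissible} fields backward in time. At $T_{n+1}$ they are $Q_{n+1}$ and $p^0(T_{n+1},\cdot)$. At the initial time $t$ of a step they are the fields
\begin{equation}\label{mix}
Q(z)=\sum_l\lambda_l(z)\,p_l(t,z),
\end{equation}
where the $p_l$ are countably many solutions on that step with admissible data, and the $\lambda_l\ge0$ are Borel weights with sum one. Let $\mathcal C_t(z)$ be the convex hull of the values at $(t,z)$ of all solutions with admissible data. It contains $p^0(t,z)$.

Our goal is to choose the program so that $Q_n$ is admissible at the start of stage $n$ for all large $n$.

\subsection{The Small-Scale Limit}

Let $t_{n,k}$ be the time in stage $n$ that precedes the idle step by $k$ steps. Define $A_k(x)$ as the set of $a\in\R^2$ such that
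\[
\dist\Big(a,\ \mathcal C_{t_{n,k}}\big(j(t_{n,k})+h_{n+1}x_n,\ y_n\big)\Big)\longrightarrow0\qquad(n\to\infty)
\]
whenever $x_n\to x$, $y_n\ne0$ and $\limsup|y_n|/\sqrt{\epsilon_n}<2$. This set is convex. Call \emph{cell $i$} the open set where $a_i\cdot x$ is the strict minimum of $0,x_1,x_2$. The next two lemmas hold for every program.

\begin{lemma}\label{seed}
(i) We have $a_i\in A_k(x)$ for every $k$ and every $x$ in cell $i$.

(ii) There is $s_0\in(0,1)$, independent of the program, such that $s_0a_*\in A_0(x)$ on the interior of $\mathcal B$.
\end{lemma}

\begin{proof}
Start at a time $t$ in stage $n$, with $|y|=O(\sqrt{\epsilon_n})$. Until time $T$, the process $|y|\wedge1$ is $O(\sqrt{\epsilon_n})$ in every $L^q$. By (\ref{red}) the increments of $\mathcal N$ are then $O(\epsilon_n^{3/2})=o(h_n)$ in every $L^q$. Without noise, and with terminal cost $\min(0,x_1,x_2)$, the value function would be $\min_ia_i\cdot(x-j(t))$. Together with (\ref{mk}) this gives
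\[
h_{n+1}^{-1}V\big(t,\ j(t)+h_{n+1}x,\ y\big)\longrightarrow\min(0,x_1,x_2),
\]
uniformly for bounded $x$ and bounded $|y|/\sqrt{\epsilon_n}$. By semiconcavity, the gradients converge to $a_i$ uniformly on compact subsets of cell $i$. This proves (i).

The box $\mathcal B$ lies in cell $0$. At the start of the idle step, along a sequence as in the definition of $A_0(x)$, the solution with datum $Q_{n+1}$ therefore equals $s_na_*+o(1)$. Here $s_n$ is the probability that $|y_{T_{n+1}}|\le\sqrt{\epsilon_n}/4$. On the time scale $\epsilon_n$, the process $y/\sqrt{\epsilon_n}$ converges to planar Brownian motion. So $\liminf s_n$ is bounded below by an absolute constant $s_0>0$. Convexity and (i) give (ii).
\end{proof}

We call the vectors supplied by (i) the \emph{background}.

\begin{lemma}\label{rule}
Suppose that steps $k+1,\dots,k'$ have the same vector $e$ and total weight $\tau$. Fix $x$ and consider the line
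\[
x(\sigma)=x+\sigma e+\tfrac\tau2(e_1^2,e_2^2).
\]
Let $q$ be bounded and piecewise continuous, with $q(\sigma)\in A_k(x(\sigma))$ for all but finitely many $\sigma$. Suppose that
\[
\Psi(\sigma)=\frac{\sigma^2}{2\tau}+\int_0^\sigma e\cdot q
\]
has a unique minimizer $\sigma^*$, that $q$ is continuous there, and that $q(\sigma^*)\in A_k(x(\sigma^*))$. Then $q(\sigma^*)\in A_{k'}(x)$.
\end{lemma}

\begin{proof}
Extend $q$ from the line to a function that is constant in the orthogonal direction and in $y$. Let $q_n$ be this function in the original coordinates at time $t_{n,k}$. There is an admissible field $Q$ with
\[
|Q(z)-q_n(z)|\le\dist\big(q_n(z),\mathcal C_{t_{n,k}}(z)\big)+1/n .
\]
To obtain it, take a countable family of solutions that is dense for locally uniform convergence. At each $z$, choose the first rational convex combination that satisfies the inequality.

Solve backward from $Q$, and start the feedback from $(j(t_{n,k'})+h_{n+1}x_n,y_n)$. During these steps the increments of $\mathcal N/h_{n+1}$ and of $y/\sqrt{\epsilon_n}$ tend to zero in probability. The change of $j$ accounts for the last term in $x(\sigma)$. By the definition of $A_k$, the integrand in Lemma~\ref{var} tends to $e\cdot q(\zeta)$ in probability, for almost every $\zeta$.

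The displacements $\sigma=\sigma_n$ are bounded. Lemma~\ref{var} with $\sigma_0=\sigma^*$ thus gives $\limsup\E\,\Psi(\sigma_n)\le\Psi(\sigma^*)$, so $\sigma_n\to\sigma^*$ in probability. The value of $Q$ at the endpoint then tends to $q(\sigma^*)$ in probability. Its expectation is the value of the solution at the starting point, which belongs to $\mathcal C_{t_{n,k'}}$.
\end{proof}

\subsection{Choice of the Program}

We build the program by appending steps, using only Lemmas~\ref{seed} and \ref{rule}. Write $A$ for the sets reached so far. A \emph{patch of strength} $s\in(0,2]$ is a rectangle
\[
(R,R+\ell)\times(c,c+D),\qquad R,c>0,
\]
on which there is a continuous selection $a(x)\in A(x)$ with $(2,1)\cdot a(x)=s$. We call $R$ its distance, $\ell$ its length and $D$ its width. A patch is \emph{full} if $A(x)$ contains $a_0,a_1,a_2$ at each of its points. A full patch has strength $2$. These notions and the next two lemmas have mirror images, obtained by exchanging the coordinates.

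\begin{lemma}[Compression]\label{comp}
Consider a patch of strength $s$ with $\ell\ge8D$ and $R\ge70(c+D)$. Let $c',D',R',\ell'$ be positive, with
\[
c'+D'<sD,\qquad\ell'\le\ell/4,\qquad R'\ge c'+D'.
\]
Then finitely many steps with $e=(2,1)$ make $(c',c'+D')\times(R',R'+\ell')$ a full mirrored patch.
\end{lemma}

\begin{proof}
Let $\Lambda=(R-2c,\ R+\ell-2c-2D)$. For $\lambda\in\Lambda$ we have $\lambda>68(c+D)$, and the line $\zeta\mapsto(\lambda+2\zeta,\zeta)$ lies in the patch for $c<\zeta<c+D$. After steps of total weight $\tau$, Lemma~\ref{rule} associates with $x$ the line with $\lambda=x_1-2x_2+\tau$. Let $A^\tau$ denote the sets reached after these steps, and put
\[
\Omega_\tau=\{x:\ 0<x_1<sD,\ \ x_1-2x_2+\tau\in\Lambda\}.
\]

\emph{First claim: on $\Omega_\tau$, we have $a_2\in A^\tau(x)$ if $x_2<x_1$, and $a_1\in A^\tau(x)$ if $x_1<x_2$.}

The set $\Omega_0$ lies in cell $2$, so let $\tau>0$. Take for $q$ the selection of strength $s$ on $c<\zeta<c+D$, and the background elsewhere. Up to an additive constant,
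\[
\Psi=\frac{(\zeta-\zeta_0)^2}{2\tau}+\psi(\zeta),\qquad\zeta_0=x_2+\frac\tau2 .
\]
Here $\psi=\min(\zeta,\lambda+2\zeta)$ for $\zeta\le0$, $\psi\ge0$ for $\zeta\ge0$, and $\psi=sD$ for $\zeta\ge c+D$.

For $\zeta\le0$, $\Psi$ is the lower envelope of two parabolas. Their minima are $x_2$ and $x_1$, attained at the negative points $(x_1-\lambda)/2$ and $(x_1-\lambda)/2-\tau$. It remains to check that $\Psi>\min(x_1,x_2)$ for $\zeta\ge0$. This is clear if $x_2<0$, or if $\zeta\ge c+D$. Otherwise $\zeta_0\ge\tau/2$ and $\tau\ge\lambda-x_1>66(c+D)$. Then $\zeta_0-\zeta\ge\tau/4$, and $\Psi\ge\tau/32>2D>x_1$. Lemma~\ref{rule} proves the claim.

On the target rectangle, $x_1-2x_2$ is negative and varies over an interval of length $D'+2\ell'<\ell-2D$. So there is $\bar\tau>0$ for which the target lies in $\Omega_{\bar\tau}$. Choose $\eta>0$ with $(c',c'+D')\subset(\eta,sD-\eta)$, and divide $\bar\tau$ into equal weights $\tau_0\le\eta/4$.

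\emph{Second claim: if $\tau\le\bar\tau$ is a multiple of $\tau_0$, then $a_2\in A^\tau(x)$ for all $x\in\Omega_\tau$ with $\eta<x_1<sD-\eta$.}

This holds for $\tau=0$. Assume it for $\tau$, and take such an $x$ in $\Omega_{\tau+\tau_0}$. We apply Lemma~\ref{rule} to a single step. For $|\sigma+\tau_0|<\eta/2$ the point $x(\sigma)$ lies in $\Omega_\tau$, and its first coordinate equals $x_1$ at $\sigma=-\tau_0$. Near $-\tau_0$ we may thus take $q=a_2$. On the rest of that interval, except at one point, the first claim allows $q=a_2$ or $q=(a_0+a_1)/2$. In all these cases $e\cdot q=1$. Outside the interval we use the background, for which $|e\cdot q-1|\le1$. Therefore
\[
\Psi(\sigma)-\Psi(-\tau_0)\ge\frac{(\sigma+\tau_0)^2}{2\tau_0}-\Big(|\sigma+\tau_0|-\frac\eta2\Big)_+>0\qquad(\sigma\ne-\tau_0),
\]
which proves the claim.

On the target we have $0<x_1<x_2$. So $A^{\bar\tau}$ contains $a_0$ from the background, $a_1$ from the first claim and $a_2$ from the second.
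\end{proof}

\begin{lemma}[Stretching]\label{str}
Consider a full patch. Let $\tau\ge4\ell$, and suppose that $R':=R+\ell/3-\tau/2\ge\ell$. After the step $((1,0),\tau)$, the rectangle $(R',R'+\sqrt{\ell\tau})\times(c,c+D)$ is a patch of strength $\frac12$.
\end{lemma}

\begin{proof}
For $x$ in this rectangle put $\theta=(x_1-R')/\tau$. Then $0<\theta<\frac12$ and $\theta^2\tau<\ell$. Parametrize the line by its first coordinate $\zeta$, and let $\zeta_*=R+\ell/3$. Take $q=(\theta,\frac12)$ on $(R,R+\ell/2)$, take $q=a_1$ on $(R+\ell/2,R+\ell)$, and use the background elsewhere. Up to an additive constant,
\[
\Psi=\frac{(\zeta-\zeta_*-\theta\tau)^2}{2\tau}+\psi(\zeta),\qquad\psi(\zeta)=\int_0^\zeta q_1 .
\]
This function decreases strictly on $(0,\zeta_*)$ and increases strictly on $(\zeta_*,R+\ell)$. Also $\Psi(\zeta_*)<\psi(\zeta_*)+\ell/2<\ell$. For $\zeta\ge R+\ell$ we have $\Psi\ge\psi(\zeta_*)+\ell/2$, and for $\zeta\le0$ we have $\Psi\ge x_1>\ell$.

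So $\zeta_*$ is the unique minimizer, and $(\theta,\frac12)$ belongs to the new set at $x$. Its product with $(2,1)$ exceeds $\frac12$. Mixing with $a_0$ gives the required selection.
\end{proof}

By Lemma~\ref{seed}, the interior of $\mathcal B$ is a patch of strength $s_0$, and it meets the hypotheses of Lemma~\ref{comp}. We proceed as follows, taking $c=D/4$ in all intermediate patches.
\begin{enumerate}
\item Compress to a full patch of width $s_0/2$ and length $2$, at any distance we wish.
\item Stretch it to a patch of strength $\frac12$ and of any length we wish.
\item Compress to a full patch of width $s_0/8$.
\item Compress $k$ more times. Each time, multiply the width by $\frac32$ and divide the length by $4$.
\item Compress once more, to the full patch $(3100,3500)\times(7,41)$.
\end{enumerate}
Choose $k$ so that $(\frac32)^ks_0/8\ge21$ and the total number of compressions is even. Then choose the stretched length so large that all the length conditions hold. Finally choose the intermediate distances large enough. This fixes the program.

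The last patch contains the compact set $32\mathcal B$. So the distances from $a_0,a_1,a_2$ to $\mathcal C_{T_n}(z)$ tend to zero, uniformly over the box in (\ref{Qn}). For all $n\ge n_0$, say, $a_*$ is then an interior point of $\mathcal C_{T_n}(z)$ throughout that box. It is interior to the convex hull of finitely many values of solutions, and by continuity the same solutions serve for all nearby $z$. A countable cover gives a representation (\ref{mix}). Outside the box we use $p^0$. Thus \emph{$Q_n$ is admissible at the start of stage $n$ for every $n\ge n_0$.}

\subsection{Proof of Theorem \ref{th3}}

Increase $n_0$ so that $|b|\le1$, and take $T=\epsilon_{n_0}$, so that $T_{n_0}=0$. Choose $z_0\in\mathcal O$ in the box that defines $Q_{n_0}$. The set $\mathcal C_0(z_0)$ has nonempty interior. So some solution $p$ on the first step has an admissible datum and satisfies
\begin{equation}\label{neq}
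p(0,z_0)\ne p^0(0,z_0).
\end{equation}

Start with the feedback $u=-b\cdot p$. At the end of a step, write its datum in the form (\ref{mix}). Pick $l$ with probability $\lambda_l(z)$, where $z$ is the current state, and use the feedback given by $p_l$ on the next step. The uniform variable needed for this choice is computed from an increment of $Y^5$ over the final interval of the step, where $b=0$. At the end of a stage the datum is $Q_{n+1}$ or $p^0$, so the construction can be continued into the next stage. At the first $T_n$ with $|y_{T_n}|>\sqrt{\epsilon_n}$, both possible data equal $p^0$ at the current state. From then on we use $p^0$ until time $T$.

Only countably many solutions occur, so this defines a control adapted to the record. The values of the selected fields at the starts of successive steps form a bounded martingale. Let $p_T$ be its limit. Whenever $b(t)\ne0$, the coin for the next choice is independent of $\F_t$, and $\E[p_T\mid\F_t]$ equals the value of the field in use. So the first two relations in (\ref{fb}) hold.

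Since $y_T\ne0$ almost surely, the final switch to $p^0$ takes place almost surely. Hence $p_T=\lim_n\nabla_xV(T_n,z_{T_n})$. The functions $V(T_n,\cdot)$ converge uniformly to $g$ and are uniformly semiconcave in $x$, so $p_T\in\partial_xg(z_T)$. Choose measurably a minimizing $M\in\mathcal M$ with gradient $p_T$. Then $(u,M)$ is an extremal.

Finally, apply the same record-dependent strategy $(u,M)$ from $(x,y_0)$, for $x$ near $x_0$. Its cost is a smooth function of $x$ that lies above $V(0,x,y_0)$. Its gradient at $x_0$ is $\E p_T=p(0,z_0)$. If $(u,M)$ were optimal, the two functions would touch at $x_0$, contradicting (\ref{neq}). \qed

\section{Conclusions}\label{s6}

In finite dimension and under (L), the quantum Pontryagin principle certifies global optimality of any robust feedback strategy, with no need to solve the HJB equation. For self-adjoint couplings and constant control Hamiltonians, (L) is exactly the condition under which this holds for all ancillas, unobserved dynamics and costs. Theorem~\ref{th3} shows that commutators alone do not certify arbitrary strategies. By Theorem~\ref{th1}, the extremal constructed there is not robust.

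The results have the following limits. We do not assert that a robust optimal strategy always exists, nor that $\frac12$ is the best exponent in Definition 2. The example uses non-self-adjoint couplings, a time-dependent control axis and a final decision. We do not know whether there is an example with time-independent data and a single terminal observable.

\appendix
\section{The Parabolic Equations of the Example}

For $\mu>0$, the operator $\mathcal L^\mu=\mathcal L+\mu\Delta_x$ is uniformly elliptic on $\R^2\times S^2$, with smooth coefficients that do not depend on $x$. On compact subsets of $\mathcal O$, its ellipticity constants do not depend on $\mu\le1$.

\subsection{Solutions on a Step}

Choose $t''<t'$ in the interior of the final interval where $b=0$. By H\"ormander's theorem \cite{Hormander}, the function $\E[Q(z_{t'})\mid z_s=z]$ is smooth for $t''\le s<t'$. At $s=t''$ all its derivatives are bounded, by translation invariance in $x$ and compactness of $S^2$.

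With this terminal value and with $\mathcal L^\mu$ in place of $\mathcal L$, system (\ref{burg}) has a classical solution on $[t,t'']$ (Ref.~\onlinecite{LSU}, Chap.~VII). The maximum principle keeps it in the unit disc. Each component therefore solves a linear equation with bounded drift. Local $W^{2,q}$ and Schauder estimates \cite{LSU} bound all derivatives on compact subsets of $[t,t'']\times\mathcal O$, uniformly in $\mu$. A subsequential limit as $\mu\to0$ is the required solution. On the whole final interval where $b=0$ it is a bounded solution of the linear equation, so It\^o's formula gives the stated representation there.

\subsection{The Value Function}

Let $V^\mu$ be the value function for the generator $\mathcal L^\mu$ and the terminal cost
\[
g^\mu=-\mu\log\big(1+e^{-m_1/\mu}+e^{-m_2/\mu}\big).
\]
Then $V^\mu\to V$ uniformly. The initial value of $x$ enters the dynamics by translation. Hence the bound $|\nabla_xg^\mu|\le1$ and the concavity of $g^\mu-\frac12|x|^2$ in $x$ pass to $V^\mu$, and then to $V$.

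Since $|b|\le1$, the control constraint is inactive, and $V^\mu$ is the classical solution \cite{FS} of
\[
\partial_tV^\mu+\mathcal L^\mu V^\mu=\tfrac12(b\cdot\nabla_xV^\mu)^2 .
\]
The right side is bounded uniformly in $\mu$. The same local estimates show that $V$ is smooth on $[0,T)\times\mathcal O$ and solves the limiting equation there. Differentiation in $x$ gives (\ref{burg}) for $p^0$.

\end{document}
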